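# Near-Optimal Manipulation under Distance Restricted Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Anand and Dey considered a manipulator who knows every other vote up to a given Kendall-Tau distance, and asked how hard it is to succeed on a prescribed fraction of the possible profiles. We study this question for a single manipulator, along with the more general problem of maximizing expected utility. Our main result is a randomized polynomial-time approximation scheme, with additive error, for every scoring rule and for the Bucklin and simplified Bucklin rules. The numbers of voters and alternatives are unbounded, and the utilities in $[0,1]$ are arbitrary. The other votes are independent. They are either uniform on Kendall-Tau balls of radius at most $m/\ln^2m$, where $m$ is the number of alternatives, or Mallows distributed with arbitrary centres and dispersions.

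For maximin and Copeland$^\alpha$, we show that it is NP-hard, for every fixed $\varepsilon\in(0,1/2)$, to distinguish an optimal success probability of at least $1-\varepsilon$ from one of at most $\varepsilon$. This holds when every vote is known up to one swap, and also under Mallows noise of any fixed dispersion in $(0,1)$. Finally, with radii in $\{0,1\}$, the exact threshold problem is #P-hard for plurality, and $\lfloor m/2\rfloor$-approval has no fully polynomial scheme unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

| Voting rule | Success on every profile [1] | Maximizing the probability of success |
|---|---|---|
| Scoring rules, Bucklin, simplified Bucklin | P | **Randomized additive approximation scheme** for radii $\le m/\ln^2m$ or any Mallows noise [Theorem 1] |
| Plurality | P | **Exact threshold is #P-hard**, radii in $\{0,1\}$ [Theorem 2] |
| $\lfloor m/2\rfloor$-approval | P | **No fully polynomial scheme** unless $\mathsf{NP}\subseteq\mathsf{BPP}$, radii in $\{0,1\}$ [Theorem 2] |
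| Maximin | P | **$1-\varepsilon$ versus $\varepsilon$ is NP-hard**, radius 1 or fixed dispersion in $(0,1)$ [Theorem 3] |
| Copeland$^\alpha$ | co-NP-hard | **$1-\varepsilon$ versus $\varepsilon$ is NP-hard**, radius 1 or fixed dispersion in $(0,1)$ [Theorem 4] |

*Table 1: The complexity of manipulation by one voter. Bold entries are established here.*

## 1 Introduction

Bartholdi, Tovey and Trick [5] proposed that computational hardness might discourage strategic voting. They also found that a single voter who knows all the other votes can manipulate the scoring rules, maximin and Copeland by one greedy algorithm. Real voters have imperfect information, so one would like to know whether small errors in that information make manipulation hard.

Anand and Dey [1] formalized such errors by placing each true vote in a Kendall-Tau ball around a believed vote. A *strong* manipulation makes a given alternative win for every choice of votes from these balls, and a *weak* manipulation does so for at least one choice. For a single manipulator, they proved that strong manipulation is easy for the scoring rules, Bucklin and maximin. They also proved that weak manipulation is hard for most common rules.

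**Motivation.** Neither extreme tells us whether an election is protected. A vote that succeeds on 99% of the profiles is useful, but an algorithm for strong manipulation need not find it. Hardness of weak manipulation may concern a single profile among exponentially many. Anand and Dey therefore proposed the problem of succeeding on a threshold fraction of the profiles. A manipulator will accept a nearly optimal vote, so the approximability of this problem determines whether uncertainty is a computational obstacle.

### 1.1 Contribution

We show that the answer separates the rules of [1] that use positions from those that use pairwise comparisons.

Theorem 1 concerns every rule in which an alternative's score is an efficiently computable monotone function of its own positions. For every fixed $\varepsilon>0$, a single manipulator can find, in randomized polynomial time, a vote whose expected utility is within $\varepsilon$ of the optimum. This holds under arbitrary independent Mallows noise, and for balls of radius at most $m/\ln^2m$. The utilities in $[0,1]$ are arbitrary, so constructive and destructive manipulation are both included.

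For maximin and Copeland$^\alpha$, one swap of uncertainty per vote rules out every guarantee with a constant additive error below 1, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorems 3 and 4). Under maximin, a vote that always succeeds can be found in polynomial time when one exists [1], yet telling 99% from 1% is NP-hard.

Theorem 2 shows that our scheme cannot be made fully polynomial unless $\mathsf{NP}\subseteq\mathsf{BPP}$. It also shows that the exact threshold problem for plurality, which is singled out in [1], is #P-hard.

The proof of Theorem 1 rests on two properties of the noise. First, high scores of different alternatives are almost negatively correlated. Second, learning the positions of a few alternatives reveals little about most others. The first property reduces the objective to a polynomial of constant degree. The second confines the difficult part of this polynomial to a set of choices of polylogarithmic total weight, which can be searched by sampling. We then round a fractional assignment to a ranking.

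### 1.2 Related Work

The closest algorithmic work is that of Lu, Tang, Procaccia and Boutilier [16]. They formulate manipulation under probabilistic beliefs, solve special cases under impartial culture, and treat general beliefs, including Mallows models, by sampling and integer programming. That method has no polynomial running time guarantee. We know of no earlier approximation scheme for either of our noise models with an unbounded number of alternatives, even for Borda.

Conitzer and Sandholm [10] prove hardness of manipulation under uncertainty using weighted or perfectly correlated voters and a success threshold of zero. Our gap results use independent, unweighted voters. The evaluation of winning probabilities is studied in [7, 14, 15]. Our plurality result adapts the idea of counting matchings from Hazon et al. [14]. With complete information and random tie-breaking, Obraztsova, Elkind and Hazon [20, 21] find a similar division for exact utility maximization: scoring rules are easy, while maximin and Copeland are hard.

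Approximation schemes are known for related problems with independent random variables, such as maximizing an expected maximum [19] or the winning probability of a team line-up [4]. In our problem the scores are dependent. We use the exhaustive sampling idea of Arora, Karger and Karpinski [3]. Our rounding follows the pairwise merging of matchings due to Arora, Frieze and Kaplan [2], with an additional argument that keeps the matching perfect. The Copeland reduction uses a gadget from Chen's work on target set selection [8].

## 2 Preliminaries

There is a set $\mathcal A$ of $m\ge2$ alternatives, together with $n$ non-manipulators and one manipulator. A vote is a bijection $\sigma:\mathcal A\to[m]$, where position 1 is the top. The Kendall-Tau distance $d_{KT}$ counts the pairs on which two votes disagree. Voter $i$ has a believed vote $\succ_i$. The actual votes $\sigma_1,\dots,\sigma_n$ are independent and follow one of two models.

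**Ball noise:** $\sigma_i$ is uniform on $\{\sigma:d_{KT}(\sigma,\succ_i)\le\delta_i\}$.

**Mallows noise:** $\Pr[\sigma_i=\sigma]$ is proportional to $\varphi_i^{d_{KT}(\sigma,\succ_i)}$, for a rational dispersion $\varphi_i\in(0,1]$.

Each of the following rules elects the alternative of highest score. Ties are broken by a priority order given in the input.

**Position-based rules:** The score of an alternative depends only on its positions in the $n+1$ votes, and does not decrease when one of these positions improves. Scores lie in a totally ordered set and can be computed and compared in polynomial time. Scoring rules, such as plurality, $k$-approval and Borda, are examples. For simplified Bucklin the score is $-\ell$, where $\ell$ is the least integer such that a majority ranks the alternative in the top $\ell$. For Bucklin, the size of that majority is a second, lexicographically less significant, coordinate.

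**Maximin and Copeland$^\alpha$:** The margin $D(a,b)$ is the number of votes preferring $a$ to $b$ minus the number preferring $b$ to $a$. The maximin score of $a$ is $\min_{b\ne a}D(a,b)$. Its Copeland$^\alpha$ score gives one point for each positive margin and $\alpha$ points for each zero margin.

**Definition 1 (Optimal Manipulation).** Given the believed votes, the noise parameters, a priority order and a utility $u:\mathcal A\to[0,1]$, find a vote $\pi$ for the manipulator that maximizes $\operatorname{val}(\pi)=\mathbb E[u(\text{winner})]$. The maximum is denoted by $\mathrm{OPT}$.

**Definition 2 (Threshold Manipulation).** Let $u$ be the indicator of an alternative $c$ of highest priority, so that $\operatorname{val}(\pi)$ is the probability that $c$ co-wins. Given a rational $\theta$, decide whether $\mathrm{OPT}\ge\theta$.

Under ball noise, strong and weak manipulation ask whether $\mathrm{OPT}=1$ and whether $\mathrm{OPT}>0$. Weak Borda manipulation is NP-hard at radius 1 [1], and Borda manipulation by two voters is NP-hard without noise [6, 11]. These facts explain our choice of additive error and a single manipulator.

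**Observation 1.** For Borda under ball noise, approximating $\mathrm{OPT}$ within any multiplicative factor is NP-hard. With two manipulators, so is approximating it within an additive error below $1/2$.

## 3 Results

### 3.1 Results for Position-Based Rules

**Theorem 1.** *Fix a position-based rule and $\varepsilon>0$. Suppose that the noise is Mallows with arbitrary dispersions, or ball noise with all $\delta_i\le m/\ln^2m$. There is a randomized polynomial-time algorithm for Optimal Manipulation that, with probability at least $2/3$, returns a vote $\pi$ with $\operatorname{val}(\pi)\ge\mathrm{OPT}-\varepsilon$.*

We first establish the properties of the noise, and then give the algorithm.

#### Two properties of the noise

An *up-event* of an alternative $a$ is an event that depends only on $(\sigma_1(a),\dots,\sigma_n(a))$ and is preserved when these positions improve.

**Lemma 1.** *For every integer $R\ge1$ and every $\gamma\in(0,1]$, there are $C$ and $m_0$ such that the following hold in the models of Theorem 1, for all $n$ and all $m\ge m_0$.*

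**(P1)** *Let $A_1,\dots,A_r$, with $r\le R+1$, be up-events of distinct alternatives, and let $w_i\ge\max(\Pr[A_i],m^{-2})$. Then*
$$\Pr[A_1\cap\dots\cap A_r]\le(1+\gamma)\,w_1\cdots w_r .$$

**(P2)** *Let $G$ be an event determined by the positions of at most $R$ alternatives. Let $N$ count the events that occur in a family of up-events of distinct alternatives. If $\lambda\ge\max(\mathbb EN,\,C\ln^3(nm))$, then*
$$|\operatorname{Cov}(1_G,N)|\le\gamma\lambda\Pr[G]+m^{-2R}.$$

Both properties are *stable*. If they hold for $R+1$ and $\gamma/4$, then for large $m$ they hold for $R$ and $\gamma$ after each probability involved is changed by at most $m^{-2R-5}$. To see this, apply them with $(1+m^{-3})w_i$ and $2\lambda$, and note that (P2) is trivial when $\gamma\lambda\ge m$.

An additive error bound for one vote would accumulate over the voters. We avoid this by proving an inequality that passes to products without loss. For a random vote $\sigma$, write $f_a$ for $f_a(\sigma(a))$, and let $\|f_a\|_p=(\mathbb Ef_a^p)^{1/p}$.

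**Lemma 2.** *For nonnegative functions $f_a$ indexed by distinct alternatives, the inequality*
$$\mathbb E\prod_af_a\le\prod_a\|f_a\|_p\tag{1}$$
*holds in the following cases.*

*(a) The vote is Mallows, the functions are all nonincreasing or all nondecreasing, and $p=1$.*

*(b) The vote is uniform on a ball of radius $\delta\le m/\ln^2m$, there are at most $r$ functions, all nonincreasing, and $p=1+C_r/\ln^2m$. Here $C_r$ depends only on $r$, and $m$ is sufficiently large in terms of $r$.*

*Proof.* Number the alternatives $1,\dots,m$ in the believed order.

(a) Fix $k$, and let $z_1<\dots<z_k$ be the positions occupied by $1,\dots,k$. The number of inversions is $\sum_i(z_i-i)$, plus the inversions within $\{1,\dots,k\}$, plus those within its complement. Hence $z$ and the two internal orders are independent. The law of $z$ is proportional to $\varphi^{\sum z_i}$, which is log-modular on the distributive lattice of increasing $k$-tuples. By the FKG inequality [13], monotone functions of $z$ with opposite directions have nonpositive covariance.

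When $z$ increases coordinatewise, the sorted complementary positions decrease. Thus $\mathbb E[f_k\mid z]$ and $\mathbb E[\prod_{a>k}f_a\mid z]$ are monotone in opposite directions. By conditional independence,
$$\mathbb E\prod_{a\ge k}f_a\le\mathbb Ef_k\cdot\mathbb E\prod_{a>k}f_a.$$
Induction proves (a).

(b) Put $Q=4/\ln^2m\le1/4$. Let $V_a$ count the alternatives $b<a$ ranked below $a$. The map $\sigma\mapsto V$ is a bijection onto $\prod_a\{0,\dots,a-1\}$. The number of inversions is $\sum_aV_a$, and $a-\sigma(a)\le V_a$.

Let $B(d)$ be the size of the ball of radius $d$, with $B(d)=0$ for $d<0$. This sequence is log-concave, since it is a convolution of indicator sequences of intervals. A vote with at most $d-1$ inversions has at least $m-d$ adjacent pairs in the believed order. A vote with at most $d$ inversions has at most $d$ adjacent pairs out of that order. Double counting gives $B(d-1)/B(d)\le d/(m-d)\le Q/2$ for $d\le\delta$. For integers $k_a\ge0$, subtracting $k_a$ from each $V_a$ gives
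$$\Pr[V_a\ge k_a\text{ for all }a]\le\frac{B(\delta-\sum_ak_a)}{B(\delta)}\le\prod_a\frac{B(\delta-k_a)}{B(\delta)}\le(Q/2)^{\sum_ak_a}.\tag{2}$$
Reversing both alternatives and positions preserves the ball. Hence $\Pr[\sigma(a)\ne a]\le Q$, and the same bound holds for every smaller radius.

For $1\le k<a$, take a vote in the ball of radius $\delta-k$ that has $a$ in position $a$, and move $a$ up $k$ places. This map is injective, so $\Pr[\sigma(a)\le a-k]\ge(1-Q)B(\delta-k)/B(\delta)$. Together with (2), this shows that for every set $I$ and all $k_a\ge1$,
$$\Pr[\sigma(a)\le a-k_a\text{ for all }a\in I]\le(1-Q)^{-|I|}\prod_{a\in I}\Pr[\sigma(a)\le a-k_a].\tag{3}$$
The analogous inequality holds for downward moves.

By continuity and scaling, assume $f_a(a)=1$. Define
$$g_a=(f_a-1)_+,\quad h_a=(1-f_a)_+,\quad x_a=\mathbb Eg_a,\quad y_a=\mathbb Eh_a\le Q,\quad z_a=x_a+y_a.$$
Since $\prod(1+g_a)\ge1\ge\prod(1-h_a)$,
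$$\prod_af_a\le\prod_a(1+g_a)+\prod_a(1-h_a)-1\le\prod_a(1+g_a)-\sum_ah_a+\sum_{a<b}h_ah_b.$$
Each $g_a$ is a nonnegative combination of indicators of the events in (3), and each $h_a$ is one of their downward analogues. With implied constants depending on $r$, we obtain
$$\mathbb E\prod_af_a\le1+\sum_a(x_a-y_a)+(1+O(Q))\sum_{|I|\ge2}\prod_{a\in I}x_a+2\sum_{a<b}y_ay_b.$$
Subtracting the expansion of $\prod_a\mathbb Ef_a=\prod_a(1+x_a-y_a)$ gives
$$\mathbb E\prod_af_a-\prod_a\mathbb Ef_a\le O(1)\sum_{a\ne b}(Qz_az_b+y_az_b)\prod_{d\ne a,b}(1+z_d).\tag{4}$$

Let $s_a=\mathbb E(\sqrt{f_a}-1)^2$. Since $\Pr[f_a\ne1]\le Q$, Cauchy–Schwarz gives $z_a\le s_a+2\sqrt{Qs_a}$. Therefore
$$z_a\min(Q,z_a)\le9Qs_a,\qquad z_a\min(1,z_a)\le9s_a.$$
If $z_a\le z_b$, it follows that each of $Qz_az_b$, $y_az_b$ and $y_bz_a$ is at most $9Qs_b(1+z_a)$. Also $1+z_a\le2\mathbb Ef_a$. Thus the right side of (4) is at most $C'Q\sum_bs_b\prod_{a\ne b}\mathbb Ef_a$ for some $C'=C'(r)$, and so
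$$\mathbb E\prod_af_a\le\prod_a(\mathbb Ef_a+C'Qs_a).$$

Finally, let $\operatorname{Ent}f=\mathbb E[f\ln(f/\mathbb Ef)]$. Jensen's inequality under the density $f/\mathbb Ef$ gives $\|f\|_p\ge\mathbb Ef+(1-1/p)\operatorname{Ent}f$. Moreover,
$$\operatorname{Ent}f_a\ge\mathbb E\big(\sqrt{f_a}-\sqrt{\mathbb Ef_a}\big)^2\ge\operatorname{Var}\sqrt{f_a}\ge(1-Q)s_a.$$
Hence (1) holds whenever $1-1/p\ge2C'Q$. ∎

*Proof of Lemma 1.* Inequality (1) extends to monotone functions of all $n$ positions of each alternative. Indeed, apply it to the last voter, observe that the resulting partial $p$-norms are monotone in the remaining positions, and use induction. For indicators we get
$$\Pr\Big[\bigcap_iA_i\Big]\le\prod_iw_i^{1/p}\le m^{2r(p-1)}\prod_iw_i=(1+o(1))\prod_iw_i.$$
This proves (P1).

Under Mallows noise, the same extension gives $\mathbb Ee^{s(N-\mathbb EN)}\le e^{s^2\lambda}$ for $|s|\le1$. Hence $\Pr[|N-\mathbb EN|>\gamma\lambda]\le2e^{-\gamma^2\lambda/4}$. Since $N\le m$, (P2) follows.

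It remains to prove (P2) for balls. We make the positions local functions of the code $V$, and then bound the information that $G$ carries about them.

*Localization.* Let $\ell=\lceil C_1\ln(nm)\rceil$ for a large constant $C_1$, and consider one voter. The vote is built by inserting $1,\dots,m$ in turn, with $a$ placed above exactly $V_a$ earlier alternatives. Let $\sigma'(b)$ be the position of $b$ just after $\min(b+\ell,m)$ is inserted. It depends only on the entries of $V$ in the *window* $[b,b+\ell]\cap[m]$.

By (2) and a union bound, any $h$ or fewer given entries of $V$ have sum at least $h$ with probability at most $4^h(Q/2)^h\le2^{-h}$. If $\sigma'(b)\ne\sigma(b)$, some $a>b+\ell$ is inserted above $b$. Each alternative numbered between them either was inserted above $b$ or is passed by $a$. Thus $V_{b+1}+\dots+V_a\ge a-b$. It follows that $\Pr[\sigma'\ne\sigma]\le m2^{-\ell}$.

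Let $W$ be the union of the windows of the alternatives determining $G$, and let $h=R(\ell+1)$. For every voter, condition on $\sum_{a\in W}V_a\le h$ and use $\sigma'$ in place of $\sigma$. This changes the joint law of the positions by at most $n(m+1)2^{-\ell}$ in total variation. By stability, it suffices to prove (P2) in this modified model.

*Influence within one vote.* Put $Z=(V_a)_{a\in W}$. Let $\theta_b$ be the largest total variation distance between the laws of $\sigma'(b)$ given two values of $Z$. At most $R(2\ell+1)$ windows meet $W$. For every other $b$, the conditional law depends only on the sum $k\le h$ of the entries of $Z$.

Introduce a slack variable that is uniform on $\{0,\dots,\delta\}$. Given $Z$, this variable and the entries outside $W$ are independent log-concave variables conditioned to have sum $\delta-k$. Efron's theorem [12] states that such a vector increases stochastically with its sum. The laws for $k$ and $k+1$ therefore have a monotone coupling [23], in which exactly one coordinate differs. A coordinate belongs to at most $\ell+1$ windows. Summing over $k$ gives
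$$\sum_b\theta_b\le R(2\ell+1)+h(\ell+1)=:\beta=O(\ell^2).$$

*Combining the voters.* Write $Z_i$ and $\theta_{ib}$ for these objects for voter $i$. The event $G$ is determined by $Z_1,\dots,Z_n$. Under $\Pr[\,\cdot\mid G]$, let $D_i$ be the expected relative entropy of the law of $Z_i$ given $Z_1,\dots,Z_{i-1}$, with respect to its unconditioned law. The chain rule gives $\sum_iD_i=\ln(1/\Pr[G])$.

Let $H_b$ be the relative entropy of the law of $(\sigma'_i(b))_{i\le n}$ given $G$, with respect to its unconditioned law. A channel whose rows are pairwise within total variation distance $\theta$ contracts relative entropy by a factor $\theta$ [9]. Apply the chain rule to $H_b$, and condition its $i$th term additionally on $Z_1,\dots,Z_{i-1}$. By convexity this can only increase the term, and it makes the earlier positions of $b$ irrelevant. We obtain $H_b\le\sum_i\theta_{ib}D_i$, and hence
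$$\sum_bH_b\le\beta\ln(1/\Pr[G]).$$
For an up-event $A_b$ of $b$ and $|s|\le1$, the variational formula for relative entropy gives
$$s\big(\Pr[A_b\mid G]-\Pr[A_b]\big)\le H_b+s^2\Pr[A_b].$$
Summing with $s=\pm\gamma/2$ yields
$$|\mathbb E[N\mid G]-\mathbb EN|\le(2\beta/\gamma)\ln(1/\Pr[G])+\gamma\lambda/2.$$
If $\Pr[G]\ge m^{-2R-1}$, this is at most $\gamma\lambda$ for large $C$. Otherwise $|\operatorname{Cov}(1_G,N)|\le m\Pr[G]\le m^{-2R}$. ∎

#### The algorithm

It suffices to achieve error $O(\varepsilon)$ with an absolute implied constant. Assume $\varepsilon\le1/4$. Set $L=5/\varepsilon$, and choose $R$ with $2L^{R+1}/R!\le\varepsilon$. Then choose $\gamma,\eta\in(0,\varepsilon]$ sufficiently small. The constant in every $O(\gamma)$ below depends only on $L$ and $R$.

To *guess* an object is to try each of polynomially many possibilities. The algorithm returns the best vote it finds, and we analyze the correct guesses.

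**Step 1: Sampling.** Let $Y_{aj}$ be the random score of $a$ when the manipulator puts it in position $j$. It is nonincreasing in $j$. We append the priority to each score, so that distinct alternatives never tie.

Draw $\operatorname{poly}(m)$ profiles. Both models can be sampled through the code $V$, using dynamic programming for balls. By the Hoeffding and Vapnik–Chervonenkis inequalities, the following hold with probability at least $0.9$.

- The empirical value of each of the $m!$ votes is within $\varepsilon$ of its true value.
- Every Boolean combination of at most $4R$ comparisons, each between two scores or between a score and a constant, has empirical probability within $m^{-2R-5}$ of its true probability.

For the second item, note that the number of subsets of the sample defined by such events is polynomial in $m$ and the sample size.

From now on, probabilities, values and $\mathrm{OPT}$ refer to the sample. We can thus compute probabilities exactly, and scores take polynomially many values. By stability, (P1) and (P2) hold for all events used below. If $m$ is below a sufficiently large constant, we simply try every vote. Otherwise, fix an optimal vote $\pi^*$ for the analysis.

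**Step 2: Weights.** Guess the least $t$ such that the winning score under $\pi^*$ is at most $t$ with probability greater than $2\varepsilon$. The winning score is then below $t$ with probability at most $2\varepsilon$.

Let the *weight* $w_{aj}$ be $\max(\Pr[Y_{aj}\ge t],m^{-2})$, rounded up to a power of two. For a matrix $x$, put $\|x\|=\sum_{a,j}w_{aj}|x_{aj}|$. We identify votes with permutation matrices and claim that
$$\|\pi^*\|\le L.$$

Let $N$ count the alternatives with score above $t$ under $\pi^*$, and let $\lambda=\mathbb EN$. By (P1), $\mathbb EN^2\le\lambda+(1+\varepsilon)(\lambda+1/m)^2$. If $\lambda\ge1$, Chebyshev's inequality gives $2\varepsilon<\Pr[N=0]\le\varepsilon+2/\lambda$. So $\lambda\le2/\varepsilon$ in every case. At most one alternative has score exactly $t$. Hence $\|\pi^*\|\le2(\lambda+1+1/m)\le L$.

**Step 3: Grouping positions.** We reduce the $m$ choices for each alternative to $O(\log m)$.

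**Lemma 3.** *We can guess a partition of each alternative's positions into $O(\log m)$ intervals, called options, with the following properties. All positions in an option $e$ of $a$ have the same weight $w_e$. There are scores $Y_e^-$ and $Y_e^+$ of $a$, taken at positions of weight $w_e$, such that $Y_e^-\le Y_{aj}\le Y_e^+$ for all $j\in e$. With probability at least $1-2\varepsilon-O(\gamma)$, the winner under $\pi^*$ wins safely. This means that its option $e$ satisfies $Y_e^-\ge t$, and $Y_e^->Y_{e'}^+$ for the option $e'$ used by every other alternative.*

*Proof.* Let $\Gamma$ be a list of constantly many alternative–position pairs. Partition the positions $j$ of $a$ according to the values of
$$w_{aj},\qquad\Big\lfloor\frac{\Pr[Y_{aj}\ge t]}{\gamma w_{aj}}\Big\rfloor,\qquad\Big\lfloor\frac{\Pr[Y_{aj}>Y_f\ge t]}{\gamma w_{aj}w_f}\Big\rfloor,$$
where $f$ ranges over the pairs in $\Gamma$ that do not involve $a$. There are $O(\log m)$ weights. Within one weight, each ratio is monotone in $j$ and, by (P1), at most $2/\gamma$. Hence the cells are $O(\log m)$ intervals.

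We claim that every map $\rho:\mathcal A\to[m]$ of total weight at most $L$ admits a list $\Gamma$ with
$$\sum_{a\ne b}\Pr\big[Y_{b,\rho(b)}\ge t\text{ and }Y_a^{\rm bot}<Y_{b,\rho(b)}<Y_a^{\rm top}\big]\le8\gamma L^2.\tag{5}$$
Here $Y_a^{\rm top}$ and $Y_a^{\rm bot}$ are the scores at the two ends of the cell containing $\pi^*(a)$.

Form $\Gamma$ from $\lceil(2/\gamma)\ln(1/\gamma)\rceil$ independent draws. Each draw is $f=(b,\rho(b))$ with probability $w_f/L$, and is empty with the remaining probability. Fix $a$, and put $j=\pi^*(a)$. For a position $k$ with $w_{ak}=w_{aj}$, define
$$d_f(k)=\frac{|\Pr[Y_{ak}>Y_f\ge t]-\Pr[Y_{aj}>Y_f\ge t]|}{w_{aj}w_f}\in[0,2].$$
Set $d_f(k)=0$ if the draw is empty or involves $a$, and let $\bar d(k)=\mathbb E_fd_f(k)$.

On either side of $j$, consider the nearest $k$ with $\bar d(k)>2\gamma$, if there is one. A draw has $d_f(k)\ge\gamma$ with probability at least $\gamma/2$, and such a draw separates $k$ from $j$. So $k$ remains in the cell of $j$ with probability at most $\gamma$. The expected value of $\bar d$ at each end of the cell is therefore at most $4\gamma$. The contribution of $a$ to (5) equals $Lw_{aj}$ times the sum of these two values. Summing over $a$ proves the claim.

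Apply the claim with $\rho=\pi^*$, and define $Y^+$ by the top positions of the resulting cells. Apply it again with $\rho(a)$ equal to the top position of the cell containing $\pi^*(a)$. Define $Y^-$ by the bottom positions of the cells in this second partition. We guess both lists, and take the common refinement of the two partitions as the options.

Suppose that the winner $a$ under $\pi^*$ has score $Y_a\ge t$ but does not win safely. Then $Y_a^-<t\le Y_a$, or some $b$ has $Y_b<Y_a<Y_b^+$, or some $b$ has $t\le Y_a^-<Y_b^+<Y_a$. The first case has total probability at most $\gamma L$. The other two are bounded by the two applications of (5). ∎

**Step 4: A polynomial objective.** Given a row-stochastic matrix $x$, let each alternative independently draw a position from its row and receive the corresponding score. Define $\Phi(x)$ as the expected utility of the highest scorer, counted only when its score is at least $t$. Define $F(x)$ in the same way, counting only safe wins. Then
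$$F(x)\le\Phi(x),\qquad\Phi(\pi)\le\operatorname{val}(\pi),\qquad F(\pi^*)\ge\mathrm{OPT}-2\varepsilon-O(\gamma).\tag{6}$$

We also view $x$ as a vector indexed by options, where $x_e$ is the sum of its entries in $e$. On such vectors the norm is $\sum_ew_e|x_e|$. Write $u(e)$ for the utility of the alternative of $e$. For options of distinct alternatives, let
$$K(e_1,\dots,e_r)=u(e_1)\Pr\big[Y_{e_1}^-\ge t\text{ and }Y_{e_1}^-<Y_{e_i}^+\text{ for }2\le i\le r\big].$$
Set $K=0$ if an alternative is repeated, and extend $K$ multilinearly to vectors. By (P1), $0\le K(e_1,\dots,e_r)\le2\prod_iw_{e_i}$ for $r\le R+1$. Apply the Bonferroni inequalities to the number of alternatives that prevent a given one from winning safely. For $\|x\|\le L$, they give
$$\Big|F(x)-\sum_{r=1}^R\frac{(-1)^{r-1}}{(r-1)!}K(\underbrace{x,\dots,x}_r)\Big|\le\frac{2L^{R+1}}{R!}\le\varepsilon.\tag{7}$$

A *context* $S$ is a tuple of length at most $R$ in which one slot is blank and the others contain options. Let $w_S$ be the product of the weights of these options. Write $K(S,z)$ for the value obtained by putting $z$ in the blank.

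Suppose that $S$ repeats no alternative. For an option $e$ whose alternative does not appear in $S$,
$$K(S,e)=u_S\,\mathbb E[1_Gh_e(X)],$$
where the terms are defined as follows.

- If the first slot is blank, let $X$ be the least $Y_{e_i}^+$ among the filled slots, or $\infty$ if there are none. Let $G=\{X\ge t\}$, $u_S=1$ and $h_e(s)=u(e)1[t\le Y_e^-<s]$.
- Otherwise, let $X=Y_{e_1}^-$. Let $G$ be the event that $X\ge t$ and $X<Y_{e_i}^+$ for every other filled slot. Let $u_S=u(e_1)$ and $h_e(s)=1[Y_e^+>s]$.

For every option $e$, put $\psi_e(s)=\mathbb Eh_e(s)$ and $K^\circ(S,e)=u_S\,\mathbb E[1_G\psi_e(X)]$. This is the value we would obtain if the scores of $e$ were independent of the context. Set $K^\circ=0$ if $S$ repeats an alternative. Since $\Pr[G]\le2w_S$, both $K(S,e)$ and $K^\circ(S,e)$ lie in $[0,2w_Sw_e]$. Define the exceptional set
$$U_S=\{e:|K(S,e)-K^\circ(S,e)|>7\gamma w_Sw_e\}.$$

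**Lemma 4.** *Every $U_S$ has total weight $O(\log^4(nm))$.*

*Proof.* We may assume that $S$ repeats no alternative. The options of the alternatives in $S$ have total weight $O(\log m)$. Suppose that the remaining options in $U_S$ have weight exceeding a sufficiently large multiple of $\log^4(nm)$. Each alternative has $O(\log m)$ options. We can therefore select options of distinct alternatives, of total weight $\lambda\ge C\ln^3(nm)$, on which $K-K^\circ$ has the same sign.

Let $N(s)=\sum_eh_e(s)$, summed over the selected options, and let $\Lambda(s)=\mathbb EN(s)$. Both are monotone in $s$, and $0\le\Lambda(s)\le\lambda$ for $s\ge t$. Divide the score values $s\ge t$, including $\infty$, into at most $1/\gamma+1$ intervals on each of which $\Lambda$ varies by at most $\gamma\lambda$. For such an interval $I$, put $G_I=G\cap\{X\in I\}$.

For fixed $s\ge t$, the variable $N(s)$ is a count of up-events, or a difference of two such counts with coefficients in $[0,1]$. Property (P2) extends to these coefficients by averaging over subfamilies. Hence
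$$|\mathbb E[1_{G_I}(N(s)-\Lambda(s))]|\le2\gamma\lambda\Pr[G_I]+2m^{-2R}.$$
On $G_I$, the value $N(X)$ lies between the values of $N$ at the endpoints of $I$. Using these endpoints and summing over $I$, we get
$$|\mathbb E[1_G(N(X)-\Lambda(X))]|\le3\gamma\lambda\Pr[G]+O(m^{-2R})\le7\gamma\lambda w_S.$$
The last inequality uses $w_S\ge m^{-2(R-1)}$. This contradicts the choice of the options. ∎

**Step 5: Finding a fractional vote.** Call a pair $(a,j)$ *heavy* if $w_{aj}>\eta$. Guess the heavy pairs of $\pi^*$, of which there are at most $L/\eta$. A doubly stochastic matrix is *admissible* if it equals 1 on these pairs and 0 on all other heavy pairs.

**Lemma 5.** *In randomized polynomial time we can list matrices such that, with probability at least $0.9$, one of them is an admissible $x$ with $\|x\|\le L$ and $F(x)\ge F(\pi^*)-2\varepsilon-O(\gamma)$.*

*Proof.* Start with $U=\emptyset$. While some context $S$ satisfies $\sum_{e\in U_S\setminus U}w_e\pi_e^*>\gamma$, add $U_S$ to $U$. There are at most $L/\gamma$ additions and polynomially many contexts, so we can guess $U$. By Lemma 4, it has weight $O(\log^4(nm))$. Write $x^{\rm in}$ and $x^{\rm out}$ for the restrictions of $x$ to $U$ and to its complement.

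*Outside $U$.* For $s\ge t$, define the monotone functions
$$\Lambda_x^+(s)=\sum_{e\notin U}x_e\Pr[Y_e^+>s],\qquad\Lambda_x^-(s)=\sum_{e\notin U}x_eu(e)\Pr[t\le Y_e^-<s].$$
Guess the functions $\hat\Lambda^\pm$ obtained by rounding $\Lambda_{\pi^*}^\pm$ down to multiples of $\gamma$. Each has at most $L/\gamma$ jumps, so there are polynomially many possibilities. Let $\mathcal X$ be the polytope of admissible $x$ satisfying
$$\|x\|\le L,\qquad\sum_{e\in U_S\setminus U}w_ex_e\le\gamma\ \text{ for all }S,\qquad|\Lambda_x^\pm(s)-\hat\Lambda^\pm(s)|\le\gamma\ \text{ for all }s.$$
It has polynomially many constraints and contains $\pi^*$.

For all $x,y\in\mathcal X$ and every context $S$,
$$|K(S,x^{\rm out}-y^{\rm out})|\le(4+14L+4)\gamma w_S.\tag{8}$$
The three terms bound the contribution of $K^\circ$, the contribution of $K-K^\circ$ outside $U_S$, and its contribution on $U_S\setminus U$.

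*Inside $U$.* Compute any $y\in\mathcal X$. Let $\nu$ equal 1 on $U$ and equal $y$ elsewhere, and put $M=\max(2,\|\nu\|)=O(\log^4(nm))$. Let $\nu_S$ be the product of $\nu_e$ over the filled slots of $S$. Define the convex piecewise linear function
$$\Delta(z)=\sum_S\nu_S\big(|K(S,z)|-\gamma w_S\big)_+.$$
We seek a vector $\hat z$ with $\Delta(\pi^{*\rm in}-\hat z)\le\gamma$.

Consider an ideal random vector that, for each $e\in U$, equals $(L/w_e)1_e$ with probability $w_e\pi_e^*/L$, and is zero otherwise. Its mean is $\pi^{*\rm in}$, and $K(S,\cdot)$ maps it into $[0,2Lw_S]$. If $\hat z$ is the average of $k$ independent copies, Hoeffding's inequality gives
$$\mathbb E\Delta(\pi^{*\rm in}-\hat z)\le4Le^{-k\gamma^2/(2L^2)}\sum_S\nu_Sw_S\le4LR^2M^Re^{-k\gamma^2/(2L^2)}.$$
For some $k=O(\log M)$ this is at most $\gamma/2$. Then $\hat z$ is suitable with probability at least $1/2$.

The algorithm does not know $\pi^*$. It instead draws $(L/w_e)1_e$ with probability $w_e/(2M)$ for each $e\in U$, and zero otherwise. Every outcome has at least $1/(2M)$ times its ideal probability. A trial of $k$ draws therefore succeeds with probability at least
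$$\tfrac12(2M)^{-k}=\exp\big(-O((\log\log(nm))^2)\big).$$
Polynomially many trials contain a suitable $\hat z$ with probability at least $0.9$.

For each trial, use linear programming to look for $x\in\mathcal X$ with $\Delta(x^{\rm in}-\hat z)\le\gamma$. For a suitable $\hat z$, the program is feasible because $\pi^*$ satisfies it.

*Comparing the values.* Consider the four vectors
$$x,\qquad x^{\rm in}+y^{\rm out},\qquad\pi^{*\rm in}+y^{\rm out},\qquad\pi^*.$$
Each has norm at most $2L$. Pass from one to the next in $K(\cdot,\dots,\cdot)$, changing one argument at a time. In the first and last passages, each change costs $O(\gamma)$ by (8). In the middle passage, the other arguments lie coordinatewise between 0 and $\nu$. The two bounds on $\Delta$ then show that each change costs at most $2\gamma(2L)^{R-1}+2\gamma$. The lemma follows from (7). ∎

**Step 6: Rounding.** Independent draws from the rows of $x$ need not form a ranking. To resolve collisions, we use the facts that positions lie on a line and that weights do not increase along it.

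**Lemma 6.** *Given an admissible $x$ with $\|x\|\le L$, we can sample in polynomial time a vote $\pi$ with $\mathbb E\Phi(\pi)\ge\Phi(x)-\varepsilon-O(L\sqrt\eta)$.*

*Proof.* Extend $\Phi$ to rows of sum less than 1 by letting an alternative be absent with the remaining probability. Then $\Phi$ is affine in each row. An alternative with score below $t$ has the same effect as an absent one. With (P1), this gives
$$|\partial_{aj}\Phi|\le w_{aj},\qquad|\partial_{aj}\partial_{bk}\Phi|\le4w_{aj}w_{bk}.\tag{9}$$

By Birkhoff's theorem, $x$ is a convex combination of at most $m^2$ admissible votes. Round the coefficients, changing $x$ by at most $\varepsilon$ in norm. We may then assume that $x$ is the average of a list of votes whose length is a polynomially bounded power of two. We repeatedly halve the list by merging its votes in pairs.

Consider a round in which each vote has coefficient $\lambda$. Let $\omega$ be a power of two within a factor 2 of $\sqrt{\eta/\lambda}$.

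*Merging $\pi_1$ and $\pi_2$.* For every alternative $a$ on which they differ, draw an arc along the real line from $\pi_1(a)$ to $\pi_2(a)$. Traverse it at constant speed in time $w_{a,\pi_1(a)}+w_{a,\pi_2(a)}$. These arcs form closed curves of total duration $W\le\|\pi_1\|+\|\pi_2\|$.

Suppose that a closed curve $\zeta$ has duration greater than $\omega$. The continuous periodic function $\zeta(s+\omega)-\zeta(s)$ has mean zero, so it vanishes at some $s$. Cutting at times $s$ and $s+\omega$ separates $\zeta$ into a closed curve of duration $\omega$ and a closed remainder. Repeating this gives closed curves, called *loops*, of duration at most $\omega$, using at most $2W/\omega$ cuts. The cuts can be computed in polynomial time: the curves are piecewise linear, and paired cuts differ by a multiple of $\omega$ in the original time parameter.

Call an alternative *split* if its arc, including the endpoints, contains a cut time. At most $4W/\omega$ alternatives are split. Select each loop independently with probability $1/2$. An unsplit alternative receives position $j(a)=\pi_2(a)$ if its arc is in a selected loop, and $j(a)=\pi_1(a)$ otherwise. These positions are distinct, because consecutive unsplit arcs belong to the same loop. For a split alternative, define $j(a)=\min(\pi_1(a),\pi_2(a))$.

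We claim that the split alternatives can fill the remaining positions, with each $a$ receiving a position numbered at least $j(a)$. Take a non-integer level $v$ at which no cut lies. If the arc of $a$ crosses $v$ within a selected loop, let $\chi_a=+1$ for an increasing crossing and $\chi_a=-1$ for a decreasing one. Otherwise let $\chi_a=0$. The loops are closed, so $\sum_a\chi_a=0$. For every $a$,
$$1[j(a)>v]\le1[\pi_1(a)>v]+\chi_a.$$
Summing shows that the number of alternatives with $j(a)>v$ is at most the number of positions beyond $v$. After removing the unsplit alternatives and their positions, this is Hall's condition for the claim. Each split alternative receives a position of weight at most $\eta$, so the merged vote is admissible.

*The loss in one round.* The new average has the form
$$x'=x+\sum_{\text{loops }\zeta}\pm z_\zeta+d.$$
The signs are independent and uniform. The vector $z_\zeta$ accounts for the unsplit alternatives in $\zeta$, so $\|z_\zeta\|\le\lambda\omega$ and $\sum_\zeta\|z_\zeta\|\le\|x\|$. Each split alternative contributes at most $4\lambda\eta$ to $\|d\|$, so $\|d\|\le16\eta\|x\|/\omega$.

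Reveal the signs one at a time. All intermediate matrices are row-stochastic. By (9) and Taylor's formula, each sign costs at most $2\|z_\zeta\|^2$ in expectation. Consequently,
$$\mathbb E\Phi(x')\ge\Phi(x)-(2\lambda\omega+16\eta/\omega)\|x\|=\Phi(x)-O(\sqrt{\eta\lambda})\|x\|.$$
Similarly, $\mathbb E\|x'\|\le(1+O(\sqrt{\eta\lambda}))\|x\|$. The coefficient $\lambda$ doubles in each round, so the numbers $\sqrt{\eta\lambda}$ sum to $O(\sqrt\eta)$. The expected norm stays $O(L)$, and the total expected loss is $O(L\sqrt\eta)$. ∎

*Proof of Theorem 1.* Round every matrix from Lemma 5 independently $O(1/\varepsilon)$ times, and return the vote of greatest empirical value. Since $0\le\Phi\le1$, each rounding attains at least its expectation minus $\varepsilon$ with probability at least $\varepsilon$. By (6) and Lemmas 5 and 6, the returned vote has empirical value at least
$$\mathrm{OPT}-6\varepsilon-O(\gamma)-O(L\sqrt\eta)\ge\mathrm{OPT}-7\varepsilon.$$
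Returning to the true distribution costs another $2\varepsilon$. Sampling, searching and rounding each fail with probability at most $0.1$. Rescaling $\varepsilon$ completes the proof. ∎

The next result shows that exact optimization is hard, and that the running time cannot be polynomial in $1/\varepsilon$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. A ball of radius 1 contains $m$ votes, so each adjacent swap has probability $1/m$.

**Theorem 2.** *Consider ball noise with radii in $\{0,1\}$.*

*(a) Threshold Manipulation for plurality is #P-hard under Turing reductions.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm finds an $\varepsilon$-optimal vote for $\lfloor m/2\rfloor$-approval in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* (a) We reduce from counting perfect matchings [24] in a bipartite graph with $v$ vertices on each side and edge set $E$. The alternatives are the vertices and $c$. For each edge $ab$, with $a$ on the left, add a vote of radius 1 beginning with $a\succ b$. The manipulator may be assumed to rank $c$ first. Add votes of radius 0 so that, without swaps, each left vertex is one point ahead of $c$ and each right vertex is one point behind.

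Now $c$ co-wins exactly when every left vertex loses at least one point and every right vertex gains at most one. This says that the swapped edges form a perfect matching. Hence $\mathrm{OPT}$ is the number of perfect matchings times $(m-1)^{|E|-v}/m^{|E|}$. Binary search on the threshold recovers this number.

(b) We reduce from deciding whether a cubic graph on $v$ vertices has an independent set of size $s$. Let $m=100v^3$ and $k=m/2$. The alternatives are $c$, the vertices, $k-1-s$ *sinks*, and enough *blockers* to reach $m$. For each orientation $a\to b$ of each edge, add a vote of radius 1 with $a$ in position $k$ and $b$ in position $k+1$. Its only relevant swap transfers a point from $a$ to $b$.

Use votes of radius 0 to arrange the believed scores so that the vertices tie with $c$, the blockers are one point ahead, and no sink is ahead. To do this, note that the $m$ cyclic shifts of a vote give everyone $k$ points. One swap in such a block transfers a point between any chosen pair. Polynomially many transfers from one sink produce the required scores.

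A vote with positive success probability approves $c$ and no blocker. Replacing an approved vertex by a sink cannot hurt. We may therefore assume that the vote approves all sinks and a set $I$ of $s$ vertices. It succeeds exactly when the net gain from swaps is at most 0 at each vertex of $I$ and at most 1 at each other vertex.

Let $n_j$ count the successful sets of $j$ relevant swaps, and let $e(I)$ count the edges inside $I$. Then $n_0=1$, $n_1=3(v-s)$, and
$$n_2=9\binom{v-s}2+\big(3s-e(I)\big)+2\big(3s-2e(I)\big).$$
The three terms count pairs of arcs with distinct heads outside $I$, opposite arcs on an edge meeting $I$, and paths $a\to b\to d$ with $b\in I$ and $d\notin I\cup\{a\}$.

The success probability is $(1-1/m)^{3v}\sum_jn_j(m-1)^{-j}$. The terms with $j\ge3$ contribute at most $(m-1)^{-2}$ to the sum. Thus every independent $I$ does better than every non-independent $I$ by more than $m^{-2}$. A vote within $m^{-2}$ of the optimum reveals an independent set whenever one exists. ∎

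### 3.2 Results for Maximin and Copeland

Under these rules, noise can act independently on selected pairs of alternatives. We use it to make a manipulator incur a small risk for each set in a set cover. The following lemma supplies the votes. Its margins exclude the manipulator.

**Lemma 7.** *Fix either ball noise of radius 1 or Mallows noise with a common dispersion $\varphi\in(0,1)$. There is a constant $\kappa\in(0,1]$ with the following property for every fixed $\varepsilon>0$.*

*Suppose we are given a set $\mathcal B$ with antisymmetric margins $D_0\in\{0,\pm2,\pm4\}$. Suppose also that some ordered pairs $(a,b)$, at most one per unordered pair, are marked with inverse-polynomial probabilities $p_{ab}$. In polynomial time we can construct an even number of believed votes over $\mathcal B$ and additional dummy alternatives such that:*

1. *Each marked pair has an associated event, called firing, of probability in $[\kappa p_{ab},p_{ab}]$. These events are independent.*
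2. *Outside an exceptional event of probability at most $\varepsilon+\sum p_{ab}^2$, every member of $\mathcal B$ beats every dummy by at least 4, and the margins on $\mathcal B$ equal $D_0$, except that $D(a,b)=D_0(a,b)+2$ when $(a,b)$ fires.*

*Proof.* Realize $D_0$ by McGarvey's construction [18]. For each marked pair $(a,b)$, add *designated* votes with $b$ immediately above $a$, each accompanied by its reverse. Add further pairs of mutually reverse votes until $n\ge12$.

Insert $\ell$ dummies after each member of $\mathcal B$ in every vote, except that only $d-1$ are inserted between $b$ and $a$ in a vote designated for $(a,b)$. Take these dummies from four disjoint pools, used in rotation from vote to vote, and put all unused dummies at the bottom. A pair fires if it is reversed in one of its designated votes. Provided that no unused dummy passes a member of $\mathcal B$, every margin over a dummy is at least $n-2\lceil n/4\rceil\ge4$.

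For radius 1, take $\ell=d=1$, and add unused dummies until $mp_{ab}\ge1$ for every marked pair. Use $\lfloor mp_{ab}\rfloor$ designated votes. The firing probability lies in $[p_{ab}/4,p_{ab}]$, and two or more reversals have probability at most $p_{ab}^2$. No other order within $\mathcal B$ can change, and no unused dummy can pass a member of $\mathcal B$.

For Mallows noise, use one designated vote per marked pair. Two alternatives at distance $d$ are reversed with probability [17]
$$f(d)=\frac{d\varphi^d}{1-\varphi^d}-\frac{(d+1)\varphi^{d+1}}{1-\varphi^{d+1}}\le\frac{d\varphi^d}{1-\varphi}.$$
We have $f(1)\ge\varphi/2$. Also $f(d+1)\ge\varphi f(d)$, because exchanging two consecutive labels changes the number of inversions by one. For each marked pair, take the least $d$ with $f(d)\le p_{ab}$. Then $f(d)\ge\varphi p_{ab}/2$. Choose $\ell$ logarithmic in the input size and at least all these values of $d$. For a sufficiently large implied constant, with probability at least $1-\varepsilon$ no pair at distance greater than $\ell$ is reversed in any vote. ∎

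Both reductions start from the following result [22]. For every constant $g$, given a family $\mathcal S$ covering $[N]$ and an integer $k$, it is NP-hard to distinguish the existence of a cover of size at most $k$ from the absence of a cover of size at most $gk$.

Given $\varepsilon$, choose $g\ge1/\varepsilon$ with $e^{-\kappa g\varepsilon}\le\varepsilon$, and set
$$q=\frac1{g^2k(2N+|\mathcal S|)},\qquad p=gkq,\qquad T=\Big\lceil\frac\varepsilon{kq}\Big\rceil.$$
Then $\varepsilon\le Tkq\le2\varepsilon$ and $(2N+|\mathcal S|)p^2=kq$. Each reduction uses $T$ copies of a gadget with at most $2N+|\mathcal S|$ marked pairs, each marked with at most $p$. The exceptional event in Lemma 7 therefore has probability at most $3\varepsilon$. We will obtain a gap between $1-7\varepsilon$ and $4\varepsilon$, which suffices after rescaling.

For maximin, each rival must be ranked below one of its *witnesses*. A chain of rivals makes it costly to leave any element uncovered.

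**Theorem 3.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le\varepsilon$ in Threshold Manipulation for maximin. This holds for ball noise with every radius equal to 1, and for Mallows noise with any fixed common dispersion in $(0,1)$.*

*Proof.* The set $\mathcal B$ contains $c$, a root $z_0$, and $T$ disjoint copies of the following alternatives.

- For $S\in\mathcal S$, the alternative $v_S$ has witnesses $z_N$ and $z_0$. The pair $(v_S,z_0)$ is marked with $q$.
- For $i\in[N]$, the alternative $y_i$ has as witnesses all $v_S$ with $i\in S$.
- For $i\in[N]$, the alternative $z_i$ has witnesses $z_{i-1}$ and $y_i$. Both $(z_i,z_{i-1})$ and $(z_i,y_i)$ are marked with $p$.

No two alternatives are witnesses of each other. Set $D_0(a,b)=-2$ when $b$ is a witness of $a$. Set $D_0(c,z_0)=-4$, and set $D_0(z_0,y_1)=-4$ in the first copy. All margins not determined by these choices are zero. Apply Lemma 7.

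We may assume that the manipulator ranks $c$ first. Outside the exceptional event, $c$ then has score $-3$, while the root and the dummies have score at most $-3$. Any other alternative $a$ has score at most $-3$ exactly when some witness $b$ precedes it in the manipulator's vote and $(a,b)$ does not fire. Say that a copy *passes* if all its alternatives have such a witness.

Suppose that there is a cover of size at most $k$. After $c$ and $z_0$, rank each copy as follows: the sets in the cover, all the $y_i$, then $z_1,\dots,z_N$, and finally the other sets. A copy fails with probability at most $kq+Np^2\le2kq$. Hence $\mathrm{OPT}\ge1-7\varepsilon$.

Suppose instead that every cover has more than $gk$ sets. Fix a vote and a copy. If some $y_i$ precedes all its witnesses, the copy fails. If some $z_i$ precedes one of its witnesses, the copy fails whenever the other pair of $z_i$ fires, which has probability at least $\kappa p$. In the remaining case, all the $y_i$ precede $z_N$, so the sets preceding $z_N$ form a cover. The copy then passes only if none of their marked pairs fires.

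In every case, the copy passes with probability at most $e^{-\kappa gkq}$. The firing events of different copies are independent. Thus $\mathrm{OPT}\le3\varepsilon+e^{-\kappa gkqT}\le4\varepsilon$. ∎

For Copeland, a defeat of one rival awards a point to another. We therefore replace each directed requirement by an undirected gadget, as in [8].

**Theorem 4.** *The statement of Theorem 3 also holds for Copeland$^\alpha$, for every $\alpha\in[0,1]$.*

*Proof.* We build an undirected graph with a threshold $\tau(a)$ at each vertex. Each of $T$ copies has main vertices $v_S$ for $S\in\mathcal S$, $y_i$ for $i\in[N]$, and $z$. Their thresholds are $1$, $1$ and $N$, respectively.

Start with the arcs $v_S\to y_i$ for $i\in S$, all arcs $y_i\to z$, and all arcs $z\to v_S$. Replace each arc $b\to a$ by three new vertices $o_1,o_2,o_3$, of thresholds $1,1,2$, and the edges
$$bo_1,\quad bo_2,\quad o_1o_3,\quad o_2o_3,\quad o_3a.$$
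Finally, join every $v_S$ to a common root $z_0$ of threshold 0, and mark $(v_S,z_0)$ with $q$.

Let $h$ be the number of graph vertices. The set $\mathcal B$ consists of these vertices, $c$, and $2h+1$ *fillers*. Graph edges have margin 0. All other pairs have margin $\pm2$, so the manipulator cannot reverse their outcomes. Orient the non-edges between graph vertices arbitrarily. The fillers form a regular tournament, and $c$ beats all fillers and loses to all graph vertices.

Let each graph vertex $a$ beat just enough fillers that its number of wins in $\mathcal B$ over non-neighbours is
$$2h+1-(\deg a-\tau(a)).$$
This requires between $h+1$ and $2h$ fillers. Apply Lemma 7.

Including the manipulator, the number of voters is odd, so $\alpha$ is irrelevant. Outside the exceptional event, all members of $\mathcal B$ beat all dummies, and no dummy can win. Within $\mathcal B$, the alternative $c$ has $2h+1$ wins and every filler has at most $2h$. Thus $c$ co-wins exactly when every graph vertex $a$ is beaten by at least $\tau(a)$ neighbours. On each graph edge, the endpoint ranked earlier by the manipulator wins, except that $v_S$ beats $z_0$ whenever their pair fires.

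Given a cover of size at most $k$, rank $z_0$ first. In each copy, rank the sets in the cover, then the $y_i$, then $z$, and then the other sets. Immediately after each main vertex, insert $o_1,o_2,o_3$ for each of its outgoing arcs. Only the sets in the cover rely on the root. Hence $\mathrm{OPT}\ge1-3\varepsilon-Tkq\ge1-5\varepsilon$.

Conversely, suppose that every cover has more than $gk$ sets, and consider a vote that can succeed outside the exceptional event. In the gadget for $b\to a$, the earliest of the three new vertices cannot be $o_3$, which needs two earlier neighbours. It is therefore $o_1$ or $o_2$, and it must follow $b$. So all three vertices follow $b$.

It follows that every $y_i$ comes after a set containing $i$, and that $z$ comes after every $y_i$. The sets preceding $z$ thus form a cover. None of them has an earlier neighbour other than possibly $z_0$, so none of their pairs may fire. Therefore
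$$\mathrm{OPT}\le3\varepsilon+(1-\kappa q)^{gkT}\le4\varepsilon.\qquad∎$$

## 4 Discussion and Future Work

With complete information, a single voter can efficiently manipulate all the rules in Table 1. Distance restricted uncertainty separates them. In our noise models, position-based rules allow a nearly optimal vote for any utility function. For maximin and Copeland, even a vote with a small constant chance of success is hard to find when an almost certain success exists. The hardness results are worst-case statements, and do not address typical believed profiles.

Theorem 1 covers every Mallows dispersion, but it does not cover balls of radius greater than $m/\ln^2m$. The algorithm uses only sampling and properties (P1) and (P2). Proving these properties for larger balls would therefore remove the restriction.

The exponent in the running time grows rapidly with $1/\varepsilon$, and we make no claim that the scheme is practical. Theorem 2 leaves open a running time of the form $f(\varepsilon)\operatorname{poly}(n,m)$. Other open cases are Plackett–Luce beliefs, and coalitions under rules such as $k$-approval, where manipulation without noise is easy.

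## References

1. A. Anand and P. Dey. Distance restricted manipulation in voting. arXiv:1909.03162.
2. S. Arora, A. Frieze and H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming* 92, 2002.
3. S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58, 1999.
4. H. Aziz, J. Gan, G. Lisowski and A. Pourmiri. The team order problem: Maximizing the probability of matching being large enough. arXiv:2605.21234.
5. J. Bartholdi, C. Tovey and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 1989.
6. N. Betzler, R. Niedermeier and G. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. IJCAI, 2011.
7. N. Boehmer, R. Bredereck, P. Faliszewski and R. Niedermeier. On the robustness of winners: Counting briberies in elections. arXiv:2010.09678.
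8. N. Chen. On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics* 23, 2009.
9. J. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra and its Applications* 179, 1993.
10. V. Conitzer and T. Sandholm. Complexity of manipulating elections with few candidates. AAAI, 2002.
11. J. Davies, G. Katsirelos, N. Narodytska, T. Walsh and L. Xia. Complexity of and algorithms for the manipulation of Borda, Nanson's and Baldwin's voting rules. *Artificial Intelligence* 217, 2014.
12. B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36, 1965.
13. C. Fortuin, P. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* 22, 1971.
14. N. Hazon, Y. Aumann, S. Kraus and M. Wooldridge. On the evaluation of election outcomes under uncertainty. *Artificial Intelligence* 189, 2012.
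15. B. Kenig and B. Kimelfeld. Approximate inference of outcomes in probabilistic elections. AAAI, 2019.
16. T. Lu, P. Tang, A. Procaccia and C. Boutilier. Bayesian vote manipulation: Optimal strategies and impact on welfare. UAI, 2012.
17. C. Mallows. Non-null ranking models. I. *Biometrika* 44, 1957.
18. D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.
19. A. Mehta, U. Nadav, A. Psomas and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. NeurIPS, 2020.
20. S. Obraztsova and E. Elkind. On the complexity of voting manipulation under randomized tie-breaking. IJCAI, 2011.
21. S. Obraztsova, E. Elkind and N. Hazon. Ties matter: Complexity of voting manipulation revisited. AAMAS, 2011.
22. R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC, 1997.
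23. V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.
24. L. Valiant. The complexity of computing the permanent. *Theoretical Computer Science* 8, 1979.
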